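# A Projection-Free Kalman Filter for Binary-Valued Observations That Is Asymptotically Optimal Uniformly over Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies recursive estimation for a linear Gaussian system whose noisy output is seen only through a fixed threshold. The exact filter involves Gaussian integrals whose dimension grows with time. We construct a filter from three Kalman mean recursions, two Riccati recursions and three scalar cut-offs. Let $h_k$ be the variance with which the signal could be predicted from unquantized outputs, and let $\bar h_k$ be a nonincreasing upper bound for it. The optimal cumulative prediction risk is of order $\sum h_k$, and the proposed filter exceeds it by at most $K\sum\bar h_k^{1+c}$. The constants $K$ and $c>0$ depend only on a bound for the signal power. They do not depend on the order of the system, its dynamics or the horizon, and no excitation, observability or stability is assumed. With the same error, the posterior law of the whole trajectory is Gaussian in relative entropy, and the optimal risk is given by the Cramér–Rao recursion along the true trajectory.

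## 1 Introduction

Many sensors report only whether a signal lies below a threshold, and identification from such data has been studied systematically since [2]. With accurate measurements, the Kalman filter solves identification, tracking and state estimation at once, and it is optimal for every linear Gaussian system. With binary measurements the posterior is a unified skew-normal law whose latent dimension increases at every step [8]. This raises the question of whether a recursion of Kalman complexity can be nearly optimal in the same generality.

Existing results fall into two groups, according to whether the unknown vector is constant.

For a constant parameter, convergence was obtained with projection in [3] and without it in [7]. Asymptotic efficiency with matrix-weighted projections was proved in [4] under a condition on the noise density, and in [5] by a two-step method. Han, Wang and Zhao [1] replaced the projection by a scalar cut-off and an accelerating term, and proved efficiency for first-order finite impulse response (FIR) systems. They asked about higher orders and about richer models such as ARMAX systems. Li, Shao, Zhang and Zhao [6] recently obtained projection-free efficiency for every fixed order under persistent excitation. In all these results the order is fixed and the parameter error tends to zero.

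For a time-varying state, Gaussian approximations such as [9, 10] are widely used, and particle methods approximate the exact filter [8, 11]. Scalar tracking performance is analysed in [12], and with adaptive quantizers in [13]. For other observation models, linearized filters have been justified under small noise with detectability-type conditions [14] and for nearly affine dynamics [15]. Prediction rates of approximate posteriors are studied in [16]. We know of no earlier result that gives the optimal leading constant for binary observations uniformly over systems.

The cut-off of [1] suggests a way to obtain one, because it constrains only the predicted output. It therefore makes sense when the state moves, is unbounded, is partly unobservable or has very large dimension. Starting from this observation, the paper makes three contributions.

- A projection-free algorithm is shown to attain the risk of the exact nonlinear filter up to $K\sum\bar h_k^{1+c}$, for every linear Gaussian system of bounded signal power. The same bound holds for the relative entropy between the exact posterior and the Gaussian law carried by the algorithm (Theorem 3).
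- The optimal risk is identified. It is given by the Riccati recursion in which each bit counts as a Gaussian measurement whose precision is the bit's Fisher information (Theorem 4).
- The state estimates are shown to follow the exact conditional means (Theorem 5).

Several ideas are borrowed. The cut-off with a restoring term comes from [1], and linearization at a preliminary estimate is used in [5, 6]. The tolerance of Kalman gains to high-gain sector nonlinearities goes back to [17]. The telescoping identity of Lemma 3 is standard in online regression [18]. Replacing a channel by a Gaussian one of equal Fisher information through a Lindeberg argument appears in [19]. The main new step is Theorem 2, which shows in any dimension that the preliminary errors cannot concentrate on a few instants.

Section 2 formulates the problem. Section 3 gives the algorithm and analyses its preliminary estimates. Section 4 proves optimality, Section 5 treats three examples, and Section 6 concludes. Four lemmas are collected in the Appendix.

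## 2 Problem formulation

### 2.1 System description

For $k\ge1$, let
$$\theta_{k+1}=A_k\theta_k+b_k+w_k,\qquad y_k=\phi_k^T\theta_k+d_k,\qquad s_k=I_{\{y_k\le C\}}.\tag{1}$$
Here $\theta_k\in\mathbb R^n$ is unknown, $A_k,b_k,\phi_k,C$ are deterministic and known, and only $s_k$ is observed. The FIR model of [1] is the case $A_k=I$, $b_k=w_k=0$.

Let $F$ and $f$ be the standard normal distribution function and density, and put
$$V=F(1-F),\qquad \alpha=f/V,\qquad \beta=f^2/V,\qquad x_k=C-\phi_k^T\theta_k .$$

### 2.2 Assumptions

**Assumption 1.** The variables $\theta_1\sim N(\bar\theta_1,P_1)$, $w_k\sim N(0,Q_k)$ and $d_k\sim N(0,1)$ are independent, with known and possibly singular covariances.

**Assumption 2.** There is a known $v\ge1$ with $Ex_k^2\le v$ for all $k$.

**Remark 1.** Unit noise variance is a normalization. Assumption 2 replaces the bounds on the parameter and regressor in [1]. It restricts only the output, and $v$ may be arbitrarily large.

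Given the states, $s_k$ equals one with probability $F(x_k)$ and carries Fisher information $\beta(x_k)$ about $x_k$. Let $\mathrm{kl}$ denote relative entropy between Bernoulli laws. Predictions $\hat p_k$ made from $s_1,\dots,s_{k-1}$ and independent randomization have the risk
$$R_T=\sum_{k=1}^TE\,\mathrm{kl}(F(x_k),\hat p_k).$$
Its minimum $R_T^*$ is attained by the exact filter $p_k^*=P(s_k=1\mid s_1,\dots,s_{k-1})$, and
$$R_T-R_T^*=\sum_{k=1}^TE\,\mathrm{kl}(p_k^*,\hat p_k).\tag{2}$$
By the chain rule, $R_T^*$ is the mutual information between the trajectory and $s_1,\dots,s_T$.

Let $h_k=\mathrm{Var}(x_k\mid y_1,\dots,y_{k-1})$, which the ordinary Riccati recursion computes. Fix any nonincreasing sequence with $h_k\le\bar h_k\le v$ and $\bar h_1>0$, and set
$$c=\frac1{23v},\qquad \mathcal E_T=\sum_{k=1}^T\bar h_k^{1+c}.$$
**Throughout, $K$ denotes a constant that depends only on $v$** and may change from line to line.

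## 3 The cut-off Kalman filter and its convergence properties

Given a pair $(\vartheta,P)$, write $\mu=C-\phi_k^T\vartheta$ and $\tau=\phi_k^TP\phi_k$. A *Kalman step* with point $z$, innovation $g$ and weight $\omega>0$ returns
$$\vartheta^+=A_k\Big(\vartheta+P\phi_k\frac{g+\omega(\mu-z)}{1+\omega\tau}\Big)+b_k,\qquad
P^+=A_k\Big(P-\frac{\omega P\phi_k\phi_k^TP}{1+\omega\tau}\Big)A_k^T+Q_k.\tag{3}$$
This is the usual update for a measurement $z-g/\omega$ of $x_k$ with variance $1/\omega$. When $z$ is a cut-off of $\mu$, the term $\omega(\mu-z)$ plays the part of the accelerated coefficient in [1].

Write $[t]_M=\max\{-M,\min\{t,M\}\}$, and define
$$\rho_k=\frac1{vk}\sum_{i\le k}\bar h_i,\quad \lambda_k=\rho_k^{1/(22v)},\quad M_k=1+\log\frac1{\rho_k},\quad \eta_k=\rho_k\lambda_k^{-6},\quad\delta_k=\lambda_k^2,\quad G_k=\lambda_k^{-1}.$$
Then $\rho_k$ and $\eta_k$ are nonincreasing and at most one, $k\rho_k$ is nondecreasing, and $h_k\le v\rho_k$.

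> **Algorithm 1 (cut-off Kalman filter).** Start a coarse estimate $\vartheta'_k$, a pilot estimate $\vartheta''_k$ and a final estimate $\hat\theta_k$ at $\bar\theta_1$. Start $P'_k$ and $\hat P_k$ at $P_1$. Let $\mu'_k,\mu''_k,\hat\mu_k$ be the corresponding values of $\mu$, and let $\iota_k\in\{0,1\}$ be independent fair coins.
>
> *Step 1: Cut-offs and prediction.*
> $$z'_k=[\mu'_k]_{M_k},\quad z_k=[\mu''_k]_{M_k},\quad \hat x_k=z_k+[\hat\mu_k-z_k]_{2\delta_k},\quad \hat p_k=F(\hat x_k).$$
> *Step 2: Innovations and weights.*
> $$g'_k=24M_k^2\,\iota_k\,(F(z'_k)-s_k),\qquad g''_k=2G_k(1-\iota_k)(F(z_k)-s_k),\qquad \omega'_k=f(z'_k)+\eta_k,$$
> $$g_k=\alpha(z_k)(F(z_k)-s_k),\qquad \hat\omega_k=g_k^2-z_kg_k+\eta_k .$$
> *Step 3: Estimation.* Apply (3) to $(\vartheta'_k,P'_k)$ with $(z'_k,g'_k,\omega'_k)$, to $(\vartheta''_k,P'_k)$ with $(z_k,g''_k,\omega'_k)$, and to $(\hat\theta_k,\hat P_k)$ with $(z_k,g_k,\hat\omega_k)$.

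**Remark 2.** A step costs $O(n^2)$ operations apart from the multiplications by $A_k$, which the ordinary Kalman filter also needs. The coarse estimate supplies weights. The pilot runs at high gain on the other half of the data and supplies a linearization point. At that point, $g_k$ and $\hat\omega_k-\eta_k$ are the first two derivatives of the negative log-likelihood.

By Lemma 1, both weights lie in $[\eta_k,2]$. By Lemma 3, the corresponding variances satisfy
$$\tau'_k,\ \hat\tau_k\le v\lambda_k^6.\tag{4}$$

The proofs use the following conventions.

- The index $k$ is often omitted, and $X\lesssim Y$ means $X\le KM_k^KY$.
- Put $S_T=\sum_{k\le T}\rho_k$. A nonnegative sequence is *moderate* if its $T$th partial sum is at most $KM_T^KS_T$ for every $T$. By Lemma 2, a moderate sequence multiplied by $\lambda_kM_k^K$ sums to at most $K\mathcal E_T$.
- Events indexed by $k$ are *rare* if their probabilities are at most $K_j\rho_k^j$ for every $j$, with $K_j$ depending only on $j$ and $v$.

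Every variable that we need to bound on a rare event has $L^2$ norm at most $K\rho_k^{-K}$. For the negative parts of $U_k$ and $L_k$ below, this follows from (A.3). By the Cauchy–Schwarz inequality, a rare event thus contributes $O(\rho_k^2)$.

The event $|x_k|>M_k/2$ is rare. So is the whole sample space at indices with $\rho_k>\rho_0$, for any fixed $\rho_0=\rho_0(v)$. Pointwise estimates are therefore needed only when
$$|x_k|\le M_k/2,\qquad \rho_k\le\rho_0.\tag{5}$$
We choose $\rho_0$ so that the finitely many quantities $KM_k^K\lambda_k$ in these estimates are small. Finally, put
$$D(x,z)=(F(z)-F(x))(z-x),\qquad \chi_k=\eta_kI_{\{f(x_k)<\eta_k/\delta_k\}}.$$
Lemma 2 gives
$$\eta_k\le\delta_kf(x_k)+\chi_k,\qquad E\chi_k\le K\lambda_k\rho_k.\tag{6}$$

**Theorem 1.** *Under Assumptions 1 and 2, let $D'_k=D(x_k,z'_k)$. The sequences $ED'_k$ and $E[f(x_k)\tau'_k]$ are moderate.*

*Proof.* Apply Lemma 3 to the coarse recursion, with $r=\mu'-z'$ and $e=z'-x$. Let $E_k$ denote expectation given the trajectory and $(s_i,\iota_i)_{i<k}$, and assume (5).

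We have $E_kg'=12M^2(F(z')-F(x))$. If $r\ne0$ then $z'=M\,\mathrm{sign}(r)$, so $rE_kg'\ge0$. Lemma 1 and (6) give
$$\omega'e^2\le12M^2D'+4M^2\chi,\qquad E_kg'^2\lesssim D'+V(x)\lesssim D'+\omega'.$$
Inserting these bounds in (A.2) and using (4),
$$E_kL_k\ge 24M^2D'-\omega'e^2-\tau'E_kg'^2\ge D'-4M^2\chi-KM^K\omega'\tau'.$$
Lemma 3 gives $\sum_{k\le T}EL_k\le vS_T$ and $\sum_{k\le T}\omega'_k\tau'_k\le KS_T$. This proves the first claim. The second follows from $f(x)\le3\omega'+6M^4D'$. ∎

**Remark 3.** Theorem 1 is not enough for optimality. It allows errors of size one at a fraction $\rho_k$ of the instants, and linearizing there could cost as much as the whole optimal risk. In fixed dimension with persistent excitation, a small parameter error excludes this. No such bound is available here. The next theorem shows that errors larger than $\delta_k$ are nevertheless negligible for the pilot.

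**Theorem 2.** *Under Assumptions 1 and 2, let $e_k=z_k-x_k$, $D_k=D(x_k,z_k)$ and*
$$X_k=G_kD_kI_{\{|e_k|>\delta_k\}}+D_k/G_k .$$
*The sequence $EX_k$ is moderate.*

*Proof.* Fix $T$ and use the representation $x_k=m_k+\psi_k^T\xi$ of Lemma 3. In this proof $\omega,\tau,H$ refer to the weights $\omega'$.

**Step 1: Splitting the signal.** Take further independent standard normal variables $\tilde d_k$, and set
$$N_k=\iota_kd_k+(1-\iota_k)\tilde d_k,\qquad N'_k=(1-\iota_k)d_k+\iota_k\tilde d_k .$$
The sequences $N,N',\iota$ and the vector $\xi$ are independent, and $N,N'$ are standard normal. Define
$$\mathcal G=\sigma(\iota_k,\ x_k-N_k:k\le T),\quad \xi^\circ=E[\xi\mid\mathcal G],\quad x_k^\circ=m_k+\psi_k^T\xi^\circ,\quad \tilde x_k=x_k-x_k^\circ.$$
The coarse recursion uses $s_k$ only when $\iota_k=1$, and then $s_k=I_{\{x_k-N_k\ge0\}}$. Hence all $\omega_k,\tau_k,H_k$ are $\mathcal G$-measurable.

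By Gaussian conditioning, $\xi-\xi^\circ$ is independent of $\mathcal G$ with covariance $(I+\sum_{k\le T}\psi_k\psi_k^T)^{-1}$. Consequently
$$\mathrm{Cov}(\tilde x_1,\dots,\tilde x_T)\preceq I,\qquad \mathrm{Var}\,\tilde x_k\le h_k\le2\tau_k,\qquad E\|\xi^\circ\|^2=\sum_{k\le T}\mathrm{Var}\,\tilde x_k\le vS_T.\tag{7}$$
The variables $\nu_k=2G_k(1-\iota_k)(F(x_k)-s_k)$ are independent and centred given $\mathcal G$ and $\xi$.

**Step 2: A linear comparison filter.** Let $f_k^\circ=f(x_k^\circ)$, $\kappa_k=\max\{G_kf_k^\circ,\omega_k\}\le2G_k$ and $p_k=H_k^{-1}\psi_k$. Set $u_0=0$ and $a_k=\psi_k^Tu_{k-1}$. Let $u_k=0$ while $\rho_k>\rho_0$, and afterwards let
$$u_k=u_{k-1}-p_k\big(\kappa_k(a_k-\tilde x_k)+\nu_k\big).$$
We claim that $\varrho_k=|a_k|+|\tilde x_k|$ satisfies
$$E[\varrho_k^j\mid\mathcal G]\le K_j(G_k\tau_k)^{j/2},\qquad j\ge2.\tag{8}$$

For $\rho_i\le\rho_0$, put $\Gamma_i=I-\kappa_ip_i\psi_i^T$. We have $H_{i-1}^{-1}\psi_i=(1+\omega_i\tau_i)p_i$, $\kappa_i\ge\omega_i$ and $\kappa_i\tau_i\le1/2$. Hence
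$$H_i^{-1}-\Gamma_iH_{i-1}^{-1}\Gamma_i^T=\big[(2\kappa_i-\omega_i)(1+\omega_i\tau_i)-\kappa_i^2\tau_i\big]p_ip_i^T\succeq\tfrac12\kappa_ip_ip_i^T.\tag{9}$$
Summing over these indices, $a_k=\sum_{i<k}c_i(\kappa_i\tilde x_i-\nu_i)$, where the coefficients $c_i=\psi_k^T\Gamma_{k-1}\cdots\Gamma_{i+1}p_i$ are $\mathcal G$-measurable. Iterating (9), and using $p_ip_i^T\preceq\tau_iH_i^{-1}$, gives
$$\sum_i\kappa_ic_i^2\le2\tau_k,\qquad c_i^2\le\tau_i\tau_k.\tag{10}$$

By (7) and (10), $\sum c_i\kappa_i\tilde x_i$ is, given $\mathcal G$, a centred Gaussian variable with variance at most $4G_k\tau_k$. By Bernstein's inequality, the $L^j$ norm of $\sum c_i\nu_i$ given $(\mathcal G,\xi)$ is at most
$$K_j\Big[\Big(\sum_ic_i^2G_i^2V(x_i)\Big)^{1/2}+\max_i|c_i|G_i\Big].$$
The maximum is at most $K\sqrt{\tau_k}$ by (4) and (10). For the sum, use $V\le Kf$ and
$$f(x_i)\le3f_i^\circ+f(M_i-1)+I_{\{|\tilde x_i|>1/M_i\}}.$$
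Given $\mathcal G$, the last two terms have $L^j$ norm at most $K_j\lambda_i\eta_i$, since $\mathrm{Var}\,\tilde x_i\le v\rho_i$. Thus $G_iV(x_i)$ has conditional $L^j$ norm at most $K_j\kappa_i$. Minkowski's inequality, $G_i\le G_k$ and (10) now bound $a_k$ as in (8), and (7) bounds $\tilde x_k$.

Since $G_k\tau_k\le v\lambda_k^5$ and $\delta_k^2=\lambda_k^4$, (8) shows that the event $\varrho_k>\delta_k/2$ is rare.

**Step 3: Dissipation of the difference.** Let $\zeta_k$ be the pilot's mean vector in Lemma 3, and put $\tilde\zeta_k=\zeta_k-\xi^\circ-u_k$. Write
$$r=\mu''-z,\qquad x^*=x^\circ+a,\qquad e^*=z-x^*,\qquad \tilde a=x^*-x=a-\tilde x.$$
Then $\psi_k^T\tilde\zeta_{k-1}=r+e^*$ and $\tilde\zeta_k=\tilde\zeta_{k-1}-p_k(g^*+\omega r)$. Here $g^*=g''$ while $\rho_k>\rho_0$, and afterwards
$$g^*=2G(1-\iota)(F(z)-F(x))-\kappa\tilde a .$$
The sensor noise has cancelled in this expression. With $U_k=U(r,e^*,g^*)$, (A.2) and (7) give
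$$\sum_{k\le T}EU_k\le E\|\xi^\circ\|^2\le vS_T.\tag{11}$$

Let $E'$ denote expectation given $\xi,N,N',\iota_1,\dots,\iota_{k-1}$. In $U_k$, only the fair coin $\iota_k$ remains random under $E'$. Assume (5) and $\varrho\le\delta/2$. Within distance $\delta$ of $x^\circ$, the density then lies between $f^\circ/2$ and $2f^\circ$.

*Case 1: $Gf^\circ\ge24M^2\omega$.* Here $\kappa=Gf^\circ$, so
$$E'g^*=G\big(F(z)-F(x^*)+R\big),\qquad R=F(x^*)-F(x)-f^\circ\tilde a,\qquad |R|\le KMf^\circ\varrho^2.$$
If $r\ne0$, then $F(z)-F(x^*)$ has the sign of $r$ and modulus at least $f^\circ/(6M)\ge|R|$. Hence $rE'g^*\ge0$.

Put $D^*=D(x^*,z)$. Lemma 1 gives $f^\circ e^{*2}\le12M^2D^*$. It follows that
$$\omega e^{*2}\le\tfrac12GD^*,\qquad 2|e^*R|\le\tfrac12D^*+KM^4f^\circ\varrho^4 .$$
Also $E'g^{*2}\le KG^2(D^*+f^\circ\varrho^2)$. Since $G\tau$ is small,
$$E'U_k\ge\tfrac12GD^*-KM^4f^\circ(G\varrho^4+G^2\tau\varrho^2).$$

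If $|e|\le2\varrho$, then $|e|\le\delta$ and $D\le Kf^\circ\varrho^2$. If $|e|>2\varrho$, then $|e^*|\ge|e|/2\ge|\tilde a|$. In that case $|F(x^*)-F(x)|\le4|F(z)-F(x^*)|$, and so $D\le10D^*$. Either way,
$$X_k\le KGD^*+Kf^\circ\varrho^2/G .$$

*Case 2: $Gf^\circ<24M^2\omega$.* Here $\kappa\lesssim\omega$. Since $r(F(z)-F(x))\ge0$,
$$\omega r^2+2rE'g^*\ge-\kappa^2\tilde a^2/\omega\ge-KM^K\omega .$$
Treating $|e|\ge2|\tilde a|$ and $|e|<2|\tilde a|$ separately shows that $2Ge^*(F(z)-F(x))\ge GD-KGf^\circ$. Moreover $\kappa|e^*\tilde a|+\omega e^{*2}\lesssim\omega$ and $E'g^{*2}\le K(G^2D+\kappa^2)$. Therefore
$$E'U_k\ge\tfrac12GD-KM^K\omega\ge\tfrac14X_k-KM^K\omega .$$
In this case $f(x)\le48M^2\lambda\omega\le\omega/8$. Lemma 1 and (6) give $\omega\le4f(x)+6M^4D'+\chi$, and hence $\omega\lesssim D'+\chi$.

Both cases yield
$$E'U_k\ge X_k/K-KM^K\big[f^\circ(G\varrho^4+G^2\tau\varrho^2+\varrho^2/G)+D'+\chi\big].\tag{12}$$
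By (8) and $G^3\tau\le v$, the first term in the bracket has mean at most $KE[f^\circ\tau]$. Gaussian convolution gives $E[f(x)\mid\mathcal G]\ge f^\circ/\sqrt{1+v}$, so this mean is at most $KE[f(x)\tau]$. Taking expectations in (12), summing, and using (6), (11) and Theorem 1 completes the proof. ∎

## 4 Asymptotic efficiency

Let $\pi_T$ be the exact posterior law of $(\theta_1,\dots,\theta_{T+1})$ given $s_1,\dots,s_T$. Let $q_T$ be the Gaussian law obtained by treating $z_k-g_k/\hat\omega_k$, $k\le T$, as measurements of $x_k$ with variances $1/\hat\omega_k$. This is the Kalman smoothing law of the final recursion, and its last marginal is $N(\hat\theta_{T+1},\hat P_{T+1})$.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T\ge1$,*
$$R_T-R_T^*+E\,\mathrm{KL}(\pi_T\|q_T)\le K\sum_{k=1}^T\bar h_k^{1+c},\tag{13}$$
*whereas*
$$\frac{e^{-v}}{\pi}\sum_{k=1}^Th_k\le R_T^*\le\frac12\sum_{k=1}^Th_k.\tag{14}$$

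*Proof.* Apply Lemma 3 to the final recursion. Write $\omega=\hat\omega$, $\tau=\hat\tau$, $r=\hat\mu-z$, $e=z-x$ and $\ell=\mathrm{kl}(F(x),\hat p)$. Let $E_k$ be as in Theorem 1, and assume (5), so that $\tau\le\delta^2$. Put
$$\bar g=E_kg=\alpha(z)(F(z)-F(x)),\qquad B=E_k\omega=E_kg^2-z\bar g+\eta,$$
$$\tilde g=E_k\frac g{1+\omega\tau}=\bar g+O(M\tau B),\qquad \tilde B=E_k\frac\omega{1+\omega\tau}=B(1+O(\tau)).$$
Since $\log(1+t)\ge t/(1+t)$ and $\omega\le2$,
$$\log(1+\omega\tau)-\frac{\tau g^2}{1+\omega\tau}\ge\tau(\omega-g^2)-2\tau^2\omega .$$
Hence
$$E_kL_k\ge\tilde Br^2+2\tilde gr+2e\bar g-Be^2-M\tau|\bar g|-2\tau^2B.\tag{15}$$

*Case 1: $|e|\le\delta$ and $\chi=0$.* Write $\beta=\beta(z)$. By Lemma 1 and (6),
$$\bar g=\beta e(1+O(M\delta)),\qquad E_kg^2=\beta(1+O(M\delta)),\qquad \eta\le K\delta\beta .$$
Thus $B$ and $\tilde B$ both equal $\beta(1+O(M\delta))$.

The quadratic in $r$ in (15) is minimized at $-\tilde g/\tilde B=-e+O(M\delta^2)$, which lies in $[-2\delta,2\delta]$. We may therefore replace $r$ by $\bar r=[r]_{2\delta}$, obtaining
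$$E_kL_k\ge\beta(\bar r+e)^2-KM\delta\beta(\bar r^2+e^2+\tau).$$
Now $\bar r+e=\hat x-x$, and Lemma 1(d) gives $2\ell=\beta(\hat x-x)^2(1+O(M\delta))$. Also $\bar r^2\le2(\hat x-x)^2+2e^2$ and $\delta\beta e^2\lesssim\delta D\le\lambda X_k$. Hence
$$E_kL_k\ge(2-KM\delta)\ell-KM^K(\lambda X_k+\lambda B\tau+\chi).\tag{16}$$

*Case 2: $|e|>\delta$ or $\chi>0$.* Let $J=|F(z)-F(x)|$. We have
$$\max\{V(z),J\}\le E_k|F(z)-s|\le2V(z)+J.$$
By Lemma 1(c), $B$ is comparable to $V(z)+J+\eta$ up to powers of $M$, and $|\bar g|\lesssim J$. We claim that
$$J^2/B\lesssim D,\qquad B(e^2+\delta^2)\lesssim D+\chi.\tag{17}$$
For the first bound, $J\lesssim V(z)|e|$ if $|e|\le1/M$, and $J\le MD$ otherwise. For the second, if $|e|>\delta$ then Lemma 1 and (6) give
$$Be^2\lesssim(f(z)+J+f(x)+\chi)e^2\lesssim D+\chi .$$
If $|e|\le\delta$, then $\chi=\eta$ and $B\lesssim f(x)+\eta\lesssim\chi/\delta$. This proves (17).

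Minimizing (15) over $r$ and using $e\bar g\ge0$ gives
$$-E_kL_k\lesssim J^2/B+B(e^2+\tau)\lesssim D+\chi .$$
By Lemma 1(d), the inequality $J\delta\le J^2/B+B\delta^2$ and (17),
$$\ell\lesssim(J+f(z)\delta)(|e|+\delta)\lesssim D+\chi .$$
Finally, $D\le\lambda X_k$ if $|e|>\delta$, and $D\le Kf(x)\delta^2\le K\chi$ otherwise. So (16) holds in this case as well.

We take expectations and include the rare events. This gives numbers $\varepsilon_k\le\min\{1,KM_k\delta_k\}$ with
$$EL_k\ge(2-\varepsilon_k)E\ell_k-KM_k^K\lambda_k\big(EX_k+E[\hat\omega_k\hat\tau_k]+\rho_k\big).\tag{18}$$
The last factor is moderate by Theorem 2 and Lemma 3. Since $\sum_{k\le T}EL_k\le vS_T$, (18) first shows that $E\ell_k$ is moderate. A second use of (18), together with Lemma 2, then gives
$$2R_T-\sum_{k\le T}EL_k\le K\mathcal E_T .$$
By (A.4), this is (13).

For the upper bound in (14), the mutual information with the unquantized outputs is $\frac12\sum\log(1+h_k)$, and quantization can only reduce it. For the lower bound, Pinsker's inequality gives
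$$R_T^*\ge2\sum_kE(F(x_k)-p_k^*)^2\ge2\sum_kE\,\mathrm{Var}(F(x_k)\mid y_1,\dots,y_{k-1}).$$
A Gaussian variable $x$ of variance $h$ satisfies $\mathrm{Var}\,F(x)\ge h(Ef(x))^2$, by integration by parts and the Cauchy–Schwarz inequality. Jensen's inequality then bounds the $k$th expected variance below by $h_k(Ef(x_k))^2\ge h_ke^{-v}/(2\pi)$. ∎

**Remark 4.** The same conclusion holds in mean square. By (2) and Pinsker's inequality, $\sum E(F(x_k)-\hat p_k)^2$ exceeds its minimum by at most $K\mathcal E_T$. The last paragraph of the proof shows that this minimum is at least $\sum h_k/K$.

We next compute the optimal risk. Let $\Delta_1=P_1$ and
$$\Delta_{k+1}=A_k\Big(\Delta_k-\frac{\beta(x_k)\Delta_k\phi_k\phi_k^T\Delta_k}{1+\beta(x_k)\phi_k^T\Delta_k\phi_k}\Big)A_k^T+Q_k .$$
For a constant parameter and $P_1\succ0$, we have $\Delta_{k+1}^{-1}=P_1^{-1}+\sum_{i\le k}\beta(x_i)\phi_i\phi_i^T$. Thus $\Delta_{k+1}$ is the Cramér–Rao matrix of [1] with the prior information added.

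**Theorem 4.** *Under Assumptions 1 and 2,*
$$\Big|R_T^*-\frac12\sum_{k=1}^TE\log\big(1+\beta(x_k)\phi_k^T\Delta_k\phi_k\big)\Big|\le K\mathcal E_T .$$
*By Theorem 3, the same holds for the risk $R_T$ of Algorithm 1.*

*Proof.* **Step 1: Replacing the bits by Gaussian measurements.** With new independent standard normal variables $N_k$, define recursively
$$\bar x_k=E[x_k\mid Z_1,\dots,Z_{k-1}],\qquad \bar\omega_k=\beta(\bar x_k)+\eta_k,\qquad Z_k=x_k+N_k/\sqrt{\bar\omega_k}.$$
In the notation of Lemma 3, the conditional law of $x_k$ given $Z_1,\dots,Z_{k-1}$ is $N(\bar x_k,\tau_k)$, where $\tau_k=\tau_k(\bar\omega)\le v\lambda_k^6$. Also $I(\xi;Z_1,\dots,Z_T)=\frac12E\Lambda(\bar\omega)$.

Let $\mathcal R_k=\sigma(Z_1,\dots,Z_{k-1},s_{k+1},\dots,s_T)$. Replacing one observation at a time gives
$$\tfrac12E\Lambda(\bar\omega)-R_T^*=\sum_{k\le T}\big[I(x_k;Z_k\mid\mathcal R_k)-I(x_k;s_k\mid\mathcal R_k)\big].\tag{19}$$
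We compare both terms with $\frac12E[\beta(\bar x)\mathrm{Var}(x\mid\mathcal R_k)]$. By Lemma 4(a), the first differs from it by at most $KE[\bar\omega^2\tau^2+\eta\tau]$.

For the second, apply Lemma 4(b) with $p_0=F(\bar x)$. Outside the rare event $|\bar x|>M$,
$$|F(x)-F(\bar x)-f(\bar x)(x-\bar x)|\le Mf(\bar x)(x-\bar x)^2\exp(2M|x-\bar x|).$$
Since $x-\bar x$ is conditionally $N(0,\tau)$ and $M^2\tau\le K$, the difference is $\lesssim E[\beta(\bar x)\tau^{3/2}]+\rho^2$.

Lemma 2(a) applied to $\bar x$ gives $E[\eta\tau]\le K\delta E[\bar\omega\tau]+K\lambda\rho$. So each summand in (19) has modulus $\lesssim\lambda(E[\bar\omega\tau]+\rho)$. By Lemmas 2 and 3, (19) has modulus at most $K\mathcal E_T$.

**Step 2: Changing the weights.** The function $\Lambda$ is concave, and its $k$th partial derivative lies in $[0,\tau_k(\omega)]$. Hence
$$\Lambda(\tilde\omega)-\Lambda(\omega)\le\sum_k|\tilde\omega_k-\omega_k|\,\tau_k(\omega).$$
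Outside the rare event that $|\bar x|>M$ or $|x-\bar x|>\delta$, Lemma 1 and (6) give
$$|\bar\omega-\beta(x)|\le KM\delta\min\{\bar\omega,\beta(x)\}+\chi .$$
Apply the concavity bound to $\bar\omega$ and $(\beta(x_k))_k$ in both orders. Lemmas 2 and 3 yield $E|\Lambda(\bar\omega)-\Lambda(\beta(x))|\le K\mathcal E_T$. Finally, $\tau_k(\beta(x))=\phi_k^T\Delta_k\phi_k$. ∎

The entropy term in (13) also controls the state estimates. Let $\theta_k^*=E[\theta_k\mid s_1,\dots,s_{k-1}]$, and write $\|u\|_W^2=u^TWu$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $\hat P_k\succ0$ for $k\ge2$, as is the case if all $Q_k\succ0$. Put $W_k=\hat P_k^{-1}Q_{k-1}\hat P_k^{-1}$. Then*
$$\sum_{k=2}^{T+1}E\|\hat\theta_k-\theta_k^*\|_{W_k}^2\le K\mathcal E_T .$$

*Proof.* Write $w_{k-1}=Q_{k-1}^{1/2}\xi_k$ as in Lemma 3, and put
$$\bar\xi_k=\xi_k-Q_{k-1}^{1/2}\hat P_k^{-1}(\theta_k-\hat\theta_k).$$
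Fix the observations and coins. Under $q_{k-1}$, the vector $\bar\xi_k$ is the residual of the regression of $\xi_k$ on $\theta_k$. It is thus centred Gaussian with covariance at most $I$, and independent of $(\theta_k,\xi_{k+1},\dots,\xi_{T+1})$.

The ratio $q_T/q_{k-1}$ and all later residuals are functions of $(\theta_k,\xi_{k+1},\dots,\xi_{T+1})$. Hence the $\bar\xi_k$ keep their laws under $q_T$ and are independent. For any data-dependent vectors $l_k$, the variational inequality for relative entropy gives
$$E_{\pi_T}\sum_kl_k^T\bar\xi_k\le\mathrm{KL}(\pi_T\|q_T)+\tfrac12\sum_k\|l_k\|^2 .$$
Choose $l_k=E[\bar\xi_k\mid(s_i,\iota_i)_{i<k}]=Q_{k-1}^{1/2}\hat P_k^{-1}(\hat\theta_k-\theta_k^*)$. Taking expectations gives $\sum E\|l_k\|^2\le2E\,\mathrm{KL}(\pi_T\|q_T)$, and (13) applies. ∎

## 5 Examples

The following examples are consequences of the theorems. No simulations are reported.

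**Example 1 (FIR systems of any order).** Let the parameter be constant with prior $N(0,I/n)$, and let $\|\phi_k\|^2\le n$. Assume $\sum_{i=k}^{k+N-1}\phi_i\phi_i^T\succeq\gamma NI$ for all $k$, where $\gamma N\le n$.

We may take $v=1+C^2$ and $\bar h_k=\min\{1,n/(\gamma k)\}$. Moreover,
$$\sum_{k\le T}h_k\ge\log\det\Big(I+\frac1n\sum_{k\le T}\phi_k\phi_k^T\Big)\ge n\log\frac{\gamma T}{n}.$$
Theorem 3 gives
$$\sup_T\,(R_T-R_T^*)\le\frac{Kn}\gamma,\qquad \frac{R_T}{R_T^*}\le1+\frac K{\gamma\log(\gamma T/n)}\quad\text{for }\gamma T>n.$$
For fixed $\gamma$ and $C$, the algorithm is therefore asymptotically optimal whenever $T/n\to\infty$, however the order grows. This cumulative statement complements the fixed-order covariance limits of [4, 6].

**Example 2 (ARMAX and other stationary signals).** Let $x_k-Ex_k$ be stationary with positive variance and spectral density $\mathcal S$. This covers a stable ARMAX system with known coefficients and deterministic input, observed in steady state through a noisy binary sensor.

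Here $h_k$ is nonincreasing. By the Szegő–Kolmogorov formula its limit is
$$h_\infty=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log(1+\mathcal S(t))\,dt\Big)-1 .$$
Also $\sum_{k\le T}h_k\ge\log(1+T\,\mathrm{Var}\,x_1)\to\infty$. With $\bar h_k=h_k$, Theorem 3 yields
$$\limsup_{T\to\infty}R_T/R_T^*\le1+Kh_\infty^{c}.$$
The bound is uniform over the order, the poles and the zeros, subject only to Assumption 2.

**Example 3 (drifting parameters).** Fix $n$, $C$, and bounded regressors satisfying $\sum_{i=k}^{k+N-1}\phi_i\phi_i^T\succeq\gamma I$ for all $k$. Let $\theta_1\sim N(0,I)$, $A_k=\sqrt{1-\epsilon^2}\,I$, $b_k=0$ and $Q_k=\epsilon^2I$, with $\epsilon$ small. Constants $K'$ may depend on the fixed data but not on $\epsilon$. With the envelope $\bar h_k$ chosen below,
$$\limsup_{T\to\infty}\frac{R_T}{R_T^*}\le1+K'\epsilon^c,\qquad \lim_{\epsilon\to0}\limsup_{T\to\infty}\frac1T\sum_{k\le T}P\big(\|\hat\theta_k-\theta_k^*\|>a\sqrt\epsilon\big)=0\quad(a>0).\tag{20}$$
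The exact filter has mean square error at least $\epsilon/K'$, so the difference in (20) is negligible on the scale of that error.

To prove this, let $m=\lceil1/\epsilon\rceil$ and divide the $m$ instants before $k$ into blocks of length $N$. Suppose at least half of the blocks have all weights at least $\omega_0$. In the linear Gaussian model with these weights, least squares on those blocks has error covariance at most $K'(1/(\omega_0m)+\epsilon^2m)I$. The Kalman covariance is no larger. Unit weights thus allow $\bar h_k=v$ for $k\le m$ and $\bar h_k=K'\epsilon$ afterwards.

Conversely, given $\theta_{k-m}$, the covariance of $\theta_k$ is at least $\epsilon I/K'$, and the intermediate signals have total variance at most $K'\epsilon^2m^2\le K'$. Hence $\mathrm{Cov}(\theta_k\mid y_1,\dots,y_{k-1})\succeq\epsilon I/K'$ for $k>m$. This gives the stated lower bound and, with Theorem 3, the first part of (20).

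For the second part, fix $L>0$. When $|z_k|\le L+1$, the weight $\hat\omega_k$ is at least a positive constant depending on $L$. By Theorem 2, the long-run average of $ED_k$ tends to zero with $\epsilon$. So the long-run average of $P(|z_k|>L+1)$ is at most $v/L^2+o(1)$.

By Markov's inequality and the block argument, $\hat P_k\preceq K'(L)\epsilon I$ outside events of average probability $K'/L^2+o(1)$. When this bound holds, $W_k\succeq I/K'(L)$. Now apply Theorem 5 and Markov's inequality, let $\epsilon\to0$, and then let $L\to\infty$.

## 6 Concluding remarks

When the unquantized output allows accurate prediction, a binary observation is worth its Fisher information, and a projection-free recursion of Kalman complexity extracts it. This holds uniformly over linear Gaussian systems of bounded signal power. The cut-off of [1] thus applies well beyond constant parameters.

The results are Bayesian and cumulative in time, and they assume a known model with deterministic regressors. The exponent $c$ and the tuning sequences were chosen to keep the proof short, and we do not claim that they are sharp or numerically practical. Finding the best exponent, and allowing feedback or unknown $A_k$, remain open.

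## 7 Appendix

**Lemma 1.** *Let $M\ge1$, $|x|,|z|\le M$, $e=z-x$ and $D=D(x,z)$.*

(a) *For all $t$, $1/K\le\alpha(t)\le K(1+|t|)$ and $\beta(t)\le1$. The logarithmic derivatives of $f,F,1-F,V,\alpha,\beta$ at $t$ are $O(1+|t|)$.*

(b) *$\max\{f(x),f(z)\}e^2\le6M^2D$, $\ f(x)\le3f(z)+6M^4D$, and $(F(z)-F(x))^2\le D$.*

(c) *If $s\in\{0,1\}$ and $g=\alpha(z)(F(z)-s)$, then $|g|/(KM)\le g^2-zg\le\min\{1,KM|g|\}$.*

(d) *For all real $x,u$, $\ \mathrm{kl}(F(x),F(u))=\int_x^u\alpha(t)(F(t)-F(x))\,dt$.*

*Proof.* The inverse Mills ratio $m=f/(1-F)$ is increasing and satisfies the standard bounds
$$0<m(t)\le1+|t|,\qquad m(t)-t\ge\frac1{K(1+|t|)},\qquad m(t)(m(t)-t)<1 .$$
With $t=(1-2s)z$ we have $|g|=m(t)$ and $g^2-zg=m(t)(m(t)-t)$, which gives (c). Part (a) follows because $\alpha(t)=m(t)+m(-t)$ and $\beta(z)$ is the mean of $g^2-zg$ when $P(s=1)=F(z)$.

For (b), take a subinterval of length $\min\{|e|,1/M\}\ge|e|/(2M^2)$ at either end of the interval between $x$ and $z$. On it, $f$ is at least a third of its value at that end. This gives the first bound. The second follows by separating $|e|\le1/M$ from $|e|>1/M$, and the third from $f\le1$. Part (d) follows by differentiating in $u$. ∎

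**Lemma 2.** (a) *Let $Y$ be $x_k$ or a conditional expectation of $x_k$. Then the event $|Y|>M_k/2$ is rare, and $\eta_kP(f(Y)<\eta_k/\delta_k)\le K\lambda_k\rho_k$.*

(b) *If $(a_k)$ is moderate, then $\sum_{k\le T}\lambda_kM_k^Ka_k\le K\mathcal E_T$.*

*Proof.* A Gaussian integral and Jensen's inequality give $E\exp(Y^2/(4v))\le K$. This proves rarity, and also $P(f(Y)<t)\le Kt^{1/(2v)}$. Since $\eta/\delta=\lambda^{22v-8}\le\lambda^{14v}$, the product in (a) is at most $K\eta\lambda^7=K\lambda\rho$.

For (b), $\rho_k\le\min\{1,T\rho_T/k\}$ gives $S_T\le T\rho_TM_T$. On the block $T/2<k\le T$ we have $\rho_T\le\rho_k\le2\rho_T$. The sum over this block is therefore at most
$$K\lambda_TM_T^KT\rho_T\le KT\rho_T^{1+c}\le K\sum_{T/2<k\le T}\rho_k^{1+c}.$$
Add the blocks obtained by repeatedly halving $T$. Hardy's inequality gives $\sum_{k\le T}\rho_k^{1+c}\le K\mathcal E_T$. ∎

For the next lemma, fix $T$. Write $\theta_1=\bar\theta_1+P_1^{1/2}\xi_1$ and $w_k=Q_k^{1/2}\xi_{k+1}$, with $\xi=(\xi_1,\dots,\xi_{T+1})$ standard normal. Then $x_k=m_k+\psi_k^T\xi$ with deterministic $m_k,\psi_k$. For nonnegative weights $\omega=(\omega_k)$, put
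$$H_k=I+\sum_{i\le k}\omega_i\psi_i\psi_i^T,\qquad \tau_k(\omega)=\psi_k^TH_{k-1}^{-1}\psi_k,\qquad \Lambda(\omega)=\log\det H_T=\sum_{k\le T}\log(1+\omega_k\tau_k).$$
Unit weights give $\tau_k=h_k$.

Recursion (3) implements Gaussian conditioning. Hence, for any realized values $(z_k,g_k,\omega_k)$, its $k$th pair $(\vartheta,P)$ consists of the mean and covariance of $\theta_k$ under $q_{k-1}$, where
$$q_k=N(\zeta_k,H_k^{-1}),\qquad \zeta_0=0,\qquad \zeta_k=\zeta_{k-1}-H_k^{-1}\psi_k\big(g_k+\omega_k(\mu_k-z_k)\big).\tag{A.1}$$
The densities of $\pi_T$ and $q_T$ relative to the prior depend only on $x_1,\dots,x_T$. Their relative entropy is thus the same whether they are regarded as laws of $\xi$ or of the trajectory.

**Lemma 3.** (a) *Always $\tau_k\le v$. If all $\omega_i\ge\eta_i$, then $\tau_k\le v\lambda_k^6$. If all $\omega_i\le2$, then $\tau_k\ge h_k/2$ and $\sum_{k\le T}\omega_k\tau_k\le KS_T$.*

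(b) *Suppose $\psi_k^Tu=r+e$ and $u^+=u-H_k^{-1}\psi_k(g+\omega r)$, where $\omega=\omega_k>0$ and $\tau=\tau_k$. Then*
$$\|u\|_{H_{k-1}}^2-\|u^+\|_{H_k}^2=U(r,e,g):=\frac{\omega r^2+2rg-\tau g^2}{1+\omega\tau}+2eg-\omega e^2,\tag{A.2}$$
$$U(r,e,g)\ge-(g-\omega e)^2/\omega.\tag{A.3}$$

(c) *Let $(z_k,g_k,\omega_k)$ be functions of the observations and coins, and put $L_k=U(\mu_k-z_k,z_k-x_k,g_k)+\log(1+\omega_k\tau_k)$. Then*
$$\sum_{k\le T}EL_k=2R_T^*-2E\,\mathrm{KL}(\pi_T\|q_T)\le vS_T.\tag{A.4}$$

*Proof.* (a) We have $\|\psi_k\|^2\le v$. The other bounds on $\tau_k$ follow by comparing $H_{k-1}$ with $\eta_k$ times, or twice, the matrix with unit weights. Since $t\le(1+t)\log(1+t)$,
$$\sum_k\omega_k\tau_k\le(1+2v)\Lambda(\omega)\le2(1+2v)\sum_k\log(1+h_k)\le KS_T .$$

(b) Put $t=g+\omega r$. Expanding the square shows that the left side of (A.2) equals $2(r+e)t-\omega(r+e)^2-\tau t^2/(1+\omega\tau)$. Both this expression and $U$ equal
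$$\frac{t^2}{\omega(1+\omega\tau)}-\frac{(g-\omega e)^2}\omega .$$

(c) By (A.1) and part (b) with $u=\zeta_{k-1}-\xi$, we have $L_k=2\log(q_k/q_{k-1})(\xi)$. These variables are integrable because the data take finitely many values. Summing and using $E\log(\pi_T/q_0)(\xi)=R_T^*$ gives the identity. The inequality follows from $2R_T^*\le2I(\xi;y_1,\dots,y_T)=\sum\log(1+h_k)$. ∎

**Lemma 4.** (a) *Let $EX^4<\infty$, and let $Y_t=\sqrt tX+N$ with $N$ an independent standard normal variable. For every real $a$,*
$$\big|I(X;Y_t)-\tfrac t2\mathrm{Var}X\big|\le\tfrac14t^2E(X-a)^4 .$$

(b) *Let $p\in[0,1]$ be random, and let $s$ be Bernoulli with parameter $p$ given $p$. For $p_0\in(0,1)$ and $V_0=p_0(1-p_0)$,*
$$\big|I(p;s)-\mathrm{Var}(p)/(2V_0)\big|\le KE|p-p_0|^3/V_0^2 .$$

*Proof.* By [20, 21], $\frac d{dt}I(X;Y_t)=\frac12E\,\mathrm{Var}(X\mid Y_t)$ and $\frac d{dt}E\,\mathrm{Var}(X\mid Y_t)=-E[\mathrm{Var}(X\mid Y_t)^2]$. The last expectation is at most $E(X-a)^4$. Integrating twice proves (a).

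For (b), we have
$$\Big|\mathrm{kl}(p,p_0)-\frac{(p-p_0)^2}{2V_0}\Big|\le\frac{K|p-p_0|^3}{V_0^2}.$$
This follows from Taylor's formula if $|p-p_0|\le V_0/2$, and from $\mathrm{kl}(p,p_0)\le(p-p_0)^2/V_0$ otherwise. Insert it in $I(p;s)=E\,\mathrm{kl}(p,p_0)-\mathrm{kl}(Ep,p_0)$ and use Jensen's inequality. ∎
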